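\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{An Equal-Area Law for Compressing a Mixture of Many Information-Stable Sources with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder and a decoder share $T$ unlabeled packets from a mixture of $K$ sources whose parameters are drawn independently from known priors. We determine the entropy of these packets up to $o(T\log K)$ as $K\to\infty$, for arbitrary source families, dimensions, packet lengths and mixture weights, under two assumptions. There are $K^{o(1)}$ distinct priors, and the information that earlier packets of a source give about its next packet fluctuates by $o(\log K)$ on average. Each source then contributes the shorter of two descriptions: its packets are either clustered together or coded separately. An example shows that the second assumption cannot be dropped. For equal weights and a common prior with a limiting learning curve, the gain on a new packet obeys an equal-area rule. It is negligible up to a critical memory size, and beyond that size it matches the gain from labeled memory. We evaluate the rule for Markov sources of any fixed order on a growing alphabet, with Krichevsky--Trofimov priors, $d$ transition probabilities, and packet length $n$ polynomially far inside the range $\log K\ll n\ll\sqrt{d\log K}$. Labeled memory starts to help at $T_0=Kd\log K/((3\log3-2)n^2)$ packets. Unlabeled memory starts to help at $2T_0$, where its gain jumps to $\log K$ nats per packet.
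\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hort} packets compress poorly, because a universal code spends much of each packet learning its source. One remedy is a memory of earlier packets, shared by the encoder and the decoder~\cite{KT,BF}. In a network, this memory mixes many sources and carries no source labels. Beirami, Huang, Sardari and Fekri~\cite{BHSF} modeled it as a sample from a mixture of $K$ parametric sources. They asked when it helps and whether clustering is the best way to use it. For packets of length $n$ and bounded parameter dimension $d$, they argued that the memory helps when the entropy of the mixture weights is below $\frac d2\log n$, and that unlabeled memory is as good as labeled memory.

In bounded dimension, two long packets already say a great deal about whether they have the same source. The models used in practice are much larger. A first-order Markov model on bytes has $65{,}280$ parameters, a second-order model has over $16$ million, and a packet has about $1{,}500$ bytes. For a large enough model, the evidence for a cluster appears only among many packets at once.

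Two codes are always available. One ignores the memory. The other identifies the packets of a source, pays for their labels, and codes them jointly. Many strategies lie between the two: soft assignments, merged clusters, or structure extracted from the whole memory without identifying any source. Our main result is a converse. Under a concentration condition on a \emph{single} source, none of these strategies improves the first-order term.

The closest earlier results concern Gaussian mixtures. Lesieur et al.~\cite{Lesieur} predicted the clustering threshold for large $K$. Banks et al.~\cite{Banks} proved that the predicted value suffices and matched it within a factor $\sqrt2$. Variational formulas are known for a fixed number of components~\cite{Miolane,MW}, and Even, Giraud and Verzelen~\cite{EGV} found the order of the threshold for growing $K$. A comparison between mutual information and label cost also governs the matching of pairs of Gaussian records~\cite{DCK}. These analyses use the Gaussian structure, whereas our sources need not be Gaussian or have independent coordinates. The entropy of a mixture with \emph{known} components is studied in~\cite{Lee}. All-or-nothing transitions occur in sparse regression~\cite{RXZ}, and equal-area rules in the decoding of sparse-graph codes~\cite{MMU}.

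One step of our proof is borrowed from the spread lemma of~\cite{ALWZ,FKNP}, in the Bayesian form given by Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ}: hide the truth in a random set and resample it from the posterior. We combine this step with the independence of the sources to show that any useful part of the memory has nearly decodable labels.

The paper makes the following contributions.
\begin{itemize}
\item We give a formula for the entropy of the unlabeled memory in terms of single-source quantities (Theorem~\ref{thm:main}). Its error bound is uniform over all source families, weights and memory sizes. The error is $o(T\log K)$ when $K\to\infty$, there are $K^{o(1)}$ distinct priors, and the sources are information-stable in the sense of Section~\ref{sec:setup}.
\item We show that the formula can fail without stability (Proposition~\ref{prop:counter}). For a common prior, nearly equal weights and $T\le K^{1+o(1)}$, a clustering code is still first-order optimal without stability (Theorem~\ref{thm:short}).
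\item For equal weights and a limiting learning curve, we find the gain on a new packet (Theorem~\ref{thm:area}). For large-alphabet Markov sources in an explicit range of packet lengths, missing labels double the memory at which the gain begins (Theorem~\ref{thm:markov}).
\end{itemize}
All results concern averages over the priors, which are also the quantities evaluated in the proofs of~\cite{BHSF}. We make no claim about minimax redundancy or efficient algorithms.

Section~\ref{sec:background} introduces the single-source quantities and Section~\ref{sec:setup} defines the mixture. Section~\ref{sec:entropy} treats the entropy of the memory, and Section~\ref{sec:limits} the compression of a new packet. Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

\section{Background on Learning a Single Source}
\label{sec:background}

Logarithms are natural, and $z_+=\max\{z,0\}$. Packets take values in an arbitrary finite set. A source is a distribution $\mu_\theta$ on this set, where $\theta$ is drawn from a prior $\Pi$. Let $X_1,X_2,\ldots$ be conditionally independent packets from $\mu_\theta$. Write $Q_b$ for the law of $X^b=(X_1,\ldots,X_b)$, and put $Q=Q_1$ and $h_b=H(X^b)$.

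The number of nats that $u$ earlier packets save on the next packet is
\begin{equation}
\imath_u=\log\frac{Q_{u+1}(X^{u+1})}{Q_u(X^u)\,Q(X_{u+1})}.
\end{equation}
Its mean, its mean deviation, and the total saving on $b$ packets are
\begin{equation}
I_u=\E\imath_u=I(X_{u+1};X^u),\qquad
\sigma_u=\E|\imath_u-I_u|,\qquad
C_b=\sum_{u<b}I_u=bh_1-h_b .
\end{equation}
The \emph{learning curve} $I_u$ starts at $I_0=0$ and is nondecreasing by exchangeability. For packets $y_B$ indexed by a finite set $B$, let
\begin{equation}
\Lambda(y_B)=\log\frac{Q_{|B|}(y_B)}{\prod_{t\in B}Q(y_t)} .
\end{equation}
By the chain rule, $\E\Lambda(X^b)=C_b$ and $\E|\Lambda(X^b)-C_b|\le\sum_{u<b}\sigma_u$.

\section{Problem Setup}
\label{sec:setup}

The parameters $\Delta=(\theta_1,\ldots,\theta_K)$ are independent, with $\theta_i\sim\Pi_i$. Let $m$ be the number of distinct priors. Different priors may describe models of different dimension, and a superscript $(i)$ marks the quantities of Section~\ref{sec:background} for $\Pi_i$. The labels $S_1,S_2,\ldots$ are independent of $\Delta$ and i.i.d., with $\Prob(S_t=i)=w_i>0$. Given $\Delta$ and the labels, the packets $Y_t\sim\mu_{\theta_{S_t}}$ are independent. The priors and weights are known. The parameters and labels are not.

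The memory is $Y^T$. Let $A_i=\{t\in[T]:S_t=i\}$ and $N_i=|A_i|$, so that $N_i$ is binomial with parameters $T$ and $w_i$. Packets with the same label are called \emph{siblings}. Define
\begin{equation}
\Sigma=\sum_{i=1}^K\E\sum_{u<N_i}\sigma_u^{(i)} .
\end{equation}
A sequence of mixtures is \emph{information-stable} if $\Sigma=o(T\log K)$. Checking this condition involves only one source at a time. A mixture is \emph{balanced} if $m=1$ and $\frac1{2K}\le w_i\le\frac2K$ for all $i$.

Ignoring integer constraints on code lengths, the best code for a new packet has average redundancy
\begin{equation}
I(Y_{T+1};\Delta\mid Y^T)=I(Y_{T+1};\Delta)-g(T),\qquad g(T)=I(Y_{T+1};Y^T).
\end{equation}
Thus $g(T)$ is the gain from the side information. It is the difference between the average redundancies of the schemes Ucomp and UcompM of~\cite{BHSF}. If the memory is labeled but the new packet is not, the gain is $g_{\rm L}(T)=I(Y_{T+1};Y^T,S^T)$. Both gains are nondecreasing in $T$. The total gain from coding each packet with the help of its predecessors is
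\begin{equation}
G=\sum_{t<T}g(t)=TH(Y_1)-H(Y^T).
\end{equation}

\section{Entropy of the Unlabeled Memory}
\label{sec:entropy}

Coding the packets of source $i$ separately costs $N_ih_1^{(i)}$. Coding them jointly costs $h^{(i)}_{N_i}$, plus about $\log(1/w_i)$ for the label of each packet after the first. The main theorem says that the better of these two options is optimal.

\begin{theorem}
\label{thm:main}
For every $\delta>0$ there is a constant $c_\delta$, depending only on $\delta$, such that for every mixture and every $T$,
\begin{equation}
\label{eq:main}
\left|H(Y^T)-\sum_{i=1}^K\E\min\Big\{N_ih_1^{(i)},\;h^{(i)}_{N_i}+(N_i-1)_+\log\frac1{w_i}\Big\}\right|
\le\delta T\log K+c_\delta(T+\Sigma)+T\log m .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:balanced} and~\ref{app:weights}.
\end{IEEEproof}

\begin{corollary}
\label{cor:gain}
For an information-stable sequence of mixtures with $K\to\infty$ and $m=K^{o(1)}$,
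\begin{align}
G&=\sum_i\E\Big(C^{(i)}_{N_i}-(N_i-1)_+\log\frac1{w_i}\Big)_++o(T\log K),\label{eq:gain}\\
I(S^T;Y^T)&=\sum_i\E\min\Big\{C^{(i)}_{N_i},\;(N_i-1)_+\log\frac1{w_i}\Big\}+o(T\log K).
\end{align}
\end{corollary}
\begin{IEEEproof}
Combine~\eqref{eq:main} with $0\le H(Y_1)-\sum_iw_ih_1^{(i)}\le\log m$ and $H(Y^T\mid S^T)=\sum_i\E h^{(i)}_{N_i}$.
\end{IEEEproof}

A source therefore contributes to the first-order gain only when the total correlation among its packets exceeds the cost of their labels. In bounded dimension, this gives a source-by-source form of the criterion proposed in~\cite{BHSF}.

\begin{corollary}
Let source $i$ be memoryless on $\{0,\ldots,d_i\}$ with Jeffreys' prior, where $1\le d_i\le d_{\max}$, and let packets have length $n$. For every $\delta>0$,
\begin{equation}
\left|G-\sum_i\E(N_i-1)_+\Big(\frac{d_i}2\log n-\log\frac1{w_i}\Big)_+\right|\le\delta T\log K+O(T),
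\end{equation}
where the implied constant depends only on $\delta$ and $d_{\max}$.
\end{corollary}
\begin{IEEEproof}
Fix one source, of dimension $d$, and $u\ge1$. The variable $V=\log(\mu_\theta(X_{u+1})/Q(X_{u+1}))$ is at most $\frac d2\log n+O(1)$ pointwise and has mean $\frac d2\log n+O(1)$~\cite{KT,XB}. The difference $V-\imath_u$ is a log-likelihood ratio, so its negative part has mean at most $1$. Its mean is at most $I(\theta;X_2\mid X_1)$, which is $O(1)$ by the same estimate at lengths $n$ and $2n$. Hence $\E|\imath_u-\frac d2\log n|=O(1)$. So $\Sigma=O(T)$ and $C_b=(b-1)_+\frac d2\log n+O(b)$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

The term $\Sigma$ cannot be removed from~\eqref{eq:main}.

\begin{proposition}
\label{prop:counter}
There is a sequence of mixtures with a common prior, equal weights and $K\to\infty$, for which the sum in~\eqref{eq:gain} is $o(T\log K)$ but $G\ge(e^{-1}-o(1))T\log K$.
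\end{proposition}
\begin{IEEEproof}
Let $\theta$ be a uniformly random map from $[L]$ to $[K^2]$, and let a packet be $(a,\theta(a))$ with $a$ uniform in $[L]$. Take $T=KL$ and $K,L\to\infty$. Then $I_u=2(1-(1-1/L)^u)\log K$. Therefore $C_{N_i}/(L\log K)\to2/e<1$ and $N_i/L\to1$ in mean, which proves the first claim.

On average, at least $(e^{-1}-o(1))T$ packets repeat an earlier packet, because they repeat a pair $(S_t,a)$. Flag these packets. Describe each by $a$ and by its index among the at most $K$ values already seen at $a$. Each flagged packet saves $\log K$, and all flags together cost $T\log2$.
\end{IEEEproof}

In this example it pays to cluster small pieces of a source. When $T/K$ is not too large, allowing such pieces gives a formula that needs no stability. Define
\begin{equation}
\Psi(y_A)=\max_{\mc P}\sum_{B\in\mc P}\big[\Lambda(y_B)-(|B|-1)\log K\big],
\end{equation}
where $\mc P$ ranges over the partitions of $A$.

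\begin{theorem}
\label{thm:short}
For every balanced mixture,
\begin{equation}
\Big|G-\sum_i\E\Psi(Y_{A_i})\Big|\le T\log(2+4T/K)+T .
\end{equation}
A two-part code that sends a partition of $[T]$ and codes each block $B$ with $Q_{|B|}$ has average length within twice this bound of $H(Y^T)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:short}.
\end{IEEEproof}

\section{Fundamental Limits of Compression with Side Information}
\label{sec:limits}

We now turn to a new packet. Throughout this section the weights are equal and the prior is common.

\subsection{The Equal-Area Rule}

Consider a sequence of mixtures with $K\to\infty$, and a scale $s\to\infty$ for the number of packets per source. Assume that there are a nondecreasing function $\phi:(0,\infty)\to[0,\infty)$ and a constant $c$ such that
\begin{enumerate}
\item[(a)] $\imath_{\lfloor xs\rfloor}/\log K\to\phi(x)$ in $L^1$ for almost every $x>0$;
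\item[(b)] $\E|\imath_u|\le c(1+u/s)^c\log K$ for all $u$.
\end{enumerate}
With the convention $\inf\emptyset=\infty$, put
\begin{equation}
x^\star=\inf\Big\{x>0:\int_0^x(\phi(y)-1)\,dy>0\Big\}.
\end{equation}

\begin{theorem}
\label{thm:area}
Assume (a) and (b). Let $T=\lfloor xKs\rfloor$, where $x\ne x^\star$ is a continuity point of $\phi$. Then
\begin{equation}
\frac{g_{\rm L}(T)}{\log K}\to(\phi(x)-1)_+,\qquad
\frac{g(T)}{\log K}\to\begin{cases}0,&x<x^\star,\\ \phi(x)-1,&x>x^\star.\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:area}.
\end{IEEEproof}

Labeled memory starts to help at the point $x_{\rm L}$ where $\phi$ rises above $1$. Unlabeled memory helps only after the area of $\phi$ above $1$ has repaid the earlier area below $1$. From then on, the labels have no first-order value.

\medskip\noindent{\bf Remark.} If $\phi$ is concave and $0<x_{\rm L}<\infty$, then $\phi$ lies below a tangent at $x_{\rm L}$. Integrating the tangent gives $x^\star\ge2x_{\rm L}$. Equality holds when $\phi$ is linear.

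\subsection{Markov Sources on a Large Alphabet}

Fix an order $r\ge0$. Let the alphabet have size $k$, and put $d=k^{r+1}$. The $k^r$ rows of the transition matrix are independent $\mathrm{Dirichlet}(\frac12,\ldots,\frac12)$ vectors. This is the Krichevsky--Trofimov prior~\cite{KT}, and it is Jeffreys' prior when $r=0$. A packet consists of $r$ independent uniform symbols followed by $n$ transitions.

\begin{theorem}
\label{thm:markov}
Fix $\epsilon>0$. Let $k,K\to\infty$ with $d^{\epsilon}\log K\le n\le d^{-\epsilon}\sqrt{d\log K}$, and put
\begin{equation}
T_0=\frac{Kd\log K}{(3\log3-2)\,n^2}.
\end{equation}
For $T=\lfloor xT_0\rfloor$ with fixed $x>0$, $x\ne2$,
\begin{equation}
\frac{g_{\rm L}(T)}{\log K}\to(x-1)_+,\qquad
\frac{g(T)}{\log K}\to\begin{cases}0,&x<2,\\ x-1,&x>2.\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:markov}.
\end{IEEEproof}

In this range the entropy $\log K$ of the weights is far below $\frac d2\log n$. Nevertheless, for $1<x<2$, labeled memory has a first-order gain and unlabeled memory has none. The equivalence of the two in~\cite{BHSF} thus extends to this range only once the memory exceeds $2T_0$.

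\section{Conclusion}
\label{sec:conclusion}

For a mixture of many information-stable sources with few distinct priors, the first-order value of unlabeled memory is determined by the learning curves of the individual sources. An optimal code clusters a source when its packets repay their labels, and otherwise codes them separately. Our constant $c_\delta$ grows very quickly as $\delta\to0$, so the results are asymptotic in $K$. A sharp error term remains open, as does a formula for unstable sources with very long memory.

\appendices

\section{Proof of Theorem~\ref{thm:short}}
\label{app:short}

In the appendices, $\ell=\log K$, $j=T/K$, $Y=Y^T$ and $S=S^T$. In this appendix and the next, the mixture is balanced.

\emph{Lower bound.} Let $\mc P$ be a random partition of $[T]$ with at most $K'$ blocks that are not singletons. It may depend on $(S,Y)$. Mark each index as a singleton, as the first member of a larger block, or as a later member. Let each later member point to its first member, at cost $\log K'$. Code each block $B$ with $Q_{|B|}$. These lengths satisfy Kraft's inequality, so their mean is at least $H(Y)$. Equivalently,
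\begin{equation}
\label{eq:code}
G\ge\E\sum_{B\in\mc P}\big[\Lambda(Y_B)-(|B|-1)\log K'\big]-T\log3 .
\end{equation}
Partition each $A_i$ optimally for $\Psi$ and take $K'=\max\{K,T\}$. This gives the lower bound, since $\log(3\max\{1,j\})\le\log(2+4j)+1$. An encoder that knows only $Y$ does at least as well by choosing the shortest description.

\emph{Upper bound.} We have $G=\sum_i\E C_{N_i}-I(S;Y)$. Also $H(S\mid Y)\le\sum_iH(A_i\mid Y)$, and
\[
\sum_iH(A_i)-H(S)=T\sum_i(1-w_i)\log\frac1{1-w_i}\le T .
\]
Hence $I(S;Y)\ge\sum_iI(A_i;Y)-T$. Let $P_b$ be the law of $b$ packets from the mixture. For a fixed set $V$, the law of $Y_V$ is $P_{|V|}$, and given $A_i=V$ it is $Q_{|V|}$. Data processing gives $I(A_i;Y)\ge\E D(Q_{N_i}\|P_{N_i})$. Therefore
\begin{equation}
\label{eq:single}
G\le T+\sum_i\E\gamma_{N_i},\qquad
\gamma_b=C_b-D(Q_b\|P_b)=\E\log\frac{P_b(X^b)}{\prod_{t\le b}Q(X_t)} .
\end{equation}
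The labels of $b$ packets induce a given partition $\mc P$ with probability at most $\prod_{B\in\mc P}(2/K)^{|B|-1}$. There are at most $b^b$ partitions, so
\begin{equation}
\label{eq:gamma}
\gamma_b\le\E\Psi(X^b)+b\log(2b).
\end{equation}
Finally, $\sum_i\E[N_i\log(2N_i)]=T\,\E\log(2N_{S_1})\le T\log(2+4j)$, because $\E N_{S_1}\le1+2j$. This proves the upper bound. The claim about the code follows from the two bounds. \hfill\IEEEQED

\section{Theorem~\ref{thm:main} for Balanced Mixtures}
\label{app:balanced}

Put $f(b)=C_b-(b-1)_+\ell$ and $\Phi=\sum_i\E f(N_i)_+$.

\begin{proposition}
\label{prop:core}
For every $\delta\in(0,\frac12)$ there is a constant $c$, depending only on $\delta$, such that every balanced mixture satisfies
\begin{equation}
\Phi-T\log3\le G\le\Phi+4\delta T\ell+c(T+\Sigma).
\end{equation}
\end{proposition}

We need two lemmas. The first says that choosing a subset after seeing the data cannot beat the true sequential predictor by more than one bit per packet.

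\begin{lemma}
\label{lem:select}
Let $(\mc F_t)_{t=0}^T$ be a filtration and let $R\subseteq[T]$ be $\mc F_0$-measurable. For $t\in R$, suppose that $Y_t$ is $\mc F_t$-measurable, with conditional law $p_t$ given $\mc F_{t-1}$. For each $V\subseteq[T]$, let $\nu_V$ be an $\mc F_0$-measurable distribution on packets indexed by $V$. Then every random set $B\subseteq R$ satisfies
\[
\E\log\nu_B(Y_B)\le\E\sum_{t\in B}\log p_t(Y_t)+T\log2 .
\]
\end{lemma}
\begin{IEEEproof}
Fix $V$ and factor $\nu_V$ into successive conditional distributions. Taking conditional expectations backwards in time gives
\[
\E\Big[\mathbf 1\{V\subseteq R\}\,\frac{\nu_V(Y_V)}{\prod_{t\in V}p_t(Y_t)}\Big]\le1 .
\]
Sum over the $2^T$ sets $V$, retain the term $V=B$, and apply Jensen's inequality.
\end{IEEEproof}

\begin{lemma}
\label{lem:labeled}
Let $R\subseteq[T]$ be independent of $(S,Y)$. For $t\in R$, let $p_t$ be the conditional law of $Y_t$ given $R$ and the earlier packets in $R$ with their labels. Put $\xi_t=\log(p_t(Y_t)/Q(Y_t))$. If $t$ has $u$ earlier siblings in $R$, then
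\[
\E[(\xi_t)_+\mid S,R]\le2+(I_u-\ell)_++\sigma_u .
\]
\end{lemma}
\begin{IEEEproof}
We have $p_t=\sum_iw_iQ(\cdot\mid Y_{A_i\cap R\cap[t-1]})$, where $Q(\cdot\mid\cdot)$ is the single-source predictive law. Condition on $(S,R)$. The term $i=S_t$ contributes at most $2e^{\imath-\ell}$ to $e^{\xi_t}$, where $\imath$ is distributed as $\imath_u$. The other sources are independent of the packets of source $S_t$, and each of their predictive laws has mean $Q$. Given those packets, their total contribution therefore has mean at most $1$. By Jensen's inequality,
\[
\E(\xi_t)_+\le\E\log(1+e^{\xi_t})\le\E\log(2+2e^{\imath-\ell})\le\log4+\E(\imath-\ell)_+ .
\]
The last expectation is at most $(I_u-\ell)_++\sigma_u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:core}]
For the lower bound, apply~\eqref{eq:code} with $K'=K$. Use as blocks the sets $A_i$ with $f(N_i)>0$, and leave all other packets as singletons.

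If $K=1$, then $G=\Phi$, so assume $K\ge2$. Choose an integer $q\ge2$ with
\begin{equation}
\label{eq:q}
\log(1/\delta)+2\le\delta\log q,
\end{equation}
and put $j_0=q^2/\delta$. Let $u_0\le\infty$ be the number of integers $u\ge0$ with $I_u\le\ell$. These are exactly the integers $0\le u<u_0$. Below, $c$ denotes constants depending only on $\delta$.

\medskip\noindent\emph{Case 1: $j\le j_0$.}
Since $I_u$ is nondecreasing, $f(b)/(b-1)$ is nondecreasing for $b\ge2$. Also $f(1)=0$. Hence $\sum_{B\in\mc P}f(|B|)\le f(b)_+$ for every partition $\mc P$ of $[b]$. It follows that
\[
\E\Psi(X^b)\le f(b)_++\sum_{B\subseteq[b]}\E|\Lambda(X_B)-C_{|B|}|\le f(b)_++2^b\sum_{u<b}\sigma_u .
\]
Let $b_0=(1+2j_0)/\delta$. In~\eqref{eq:single}, use this estimate and~\eqref{eq:gamma} for $b\le b_0$. For $b>b_0$, use $\gamma_b\le C_b\le f(b)_++b\ell$. By Markov's inequality,
\[
\sum_i\E[N_i\mathbf 1\{N_i>b_0\}]=T\,\Prob(N_{S_1}>b_0)\le\delta T .
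\]
Thus $G\le\Phi+\delta T\ell+c(T+\Sigma)$.

\medskip\noindent\emph{Case 2: $u_0\le4\delta j$.}
Revealing past labels can only help prediction, so $G\le\sum_t\E\xi_t$ with $R=[T]$ in Lemma~\ref{lem:labeled}. Moreover,
\[
\sum_{u<b}(I_u-\ell)_+\le C_b-b\ell+u_0\ell\le f(b)_++u_0\ell .
\]
Therefore $G\le2T+\Sigma+\Phi+Ku_0\ell\le\Phi+4\delta T\ell+2T+\Sigma$.

\medskip\noindent\emph{Case 3: $j>j_0$ and $u_0>4\delta j$.}
We pass to a subset $U$ of the memory in which every part contributes to the gain. We then show that the labels on $U$ are nearly determined by the packets in $U$.

\smallskip\emph{Step 1: Choice of $U$.}
A \emph{selection} is a random set $B\subseteq[T]$ with an arbitrary conditional law given $(S,Y)$. If a discrete variable $J$ determines $B$, define
\[
G(B\mid J)=\E\log\frac{\Prob(Y_B\mid J)}{\prod_{t\in B}Q(Y_t)},\qquad G(B)=G(B\mid B).
\]
Then $G([T])=G$, and
\begin{equation}
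\label{eq:side}
G(B\mid J)-G(B)=I(Y_B;J\mid B)\in[0,H(J)] .
\end{equation}
The conditional laws form a compact set on which $G(B)$ is continuous. Let $U$ maximize $G(B)-\delta\ell\,\E|B|$. Comparing $U$ with $[T]$, and with $U\setminus W$ for any jointly distributed set $W\subseteq U$, gives
\begin{equation}
\label{eq:dense}
G\le G(U)+\delta T\ell,\qquad \delta\ell\,\E|W|\le G(U)-G(U\setminus W).
\end{equation}

\smallskip\emph{Step 2: Reduction to the entropy of the labels on $U$.}
Fix an ordering of $[T]$. Apply Lemma~\ref{lem:select} in this order, with $R=[T]$ and with all labels included in $\mc F_0$. Take $\nu_V$ to be the law of $Y_V$ given $U=V$ and $S_V$, chosen arbitrarily on null events. Let $u_t$ be the number of siblings preceding $t$. Given $S$, the variable $\log(p_t(Y_t)/Q(Y_t))$ is distributed as $\imath_{u_t}$. Hence
\[
G(U\mid U,S_U)\le\E\sum_{t\in U}I_{u_t}+\Sigma+T\log2 .
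\]
Average over all orderings. For $t\in A_i$, the average of $I_{u_t}$ is $C_{N_i}/N_i$. Since $|U\cap A_i|(C_{N_i}/N_i-\ell)\le f(N_i)_+$ when $N_i\ge1$, we obtain
\begin{equation}
\label{eq:labeledU}
G(U\mid U,S_U)\le\ell\,\E|U|+\Phi+\Sigma+T\log2 .
\end{equation}
Each value of $(U,S_U)$ has probability at most $(2/K)^{|U|}$, and $H(U)\le T\log2$. Thus $H(S_U\mid U)\ge\ell\,\E|U|-2T\log2$. By~\eqref{eq:side},
\[
G(U)=G(U\mid U,S_U)-H(S_U\mid U)+H(S_U\mid U,Y_U).
\]
Together with~\eqref{eq:dense} and~\eqref{eq:labeledU}, this yields
\begin{equation}
\label{eq:reduce}
G\le\Phi+\delta T\ell+\Sigma+3T+H(S_U\mid U,Y_U).
\end{equation}

\smallskip\emph{Step 3: A hint and a second coloring.}
Fix any coloring of the sources with $q$ colors, and let $\chi_t$ be the color of $S_t$. Let $R_1,\ldots,R_q$ be independent subsets of $[T]$, independent of $(S,Y,U)$, each containing every index independently with probability $\delta$. Form the lists
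\[
\mc L_t=\{\chi_t\}\cup\{a:t\in R_a\}.
\]
Let $F$ be the set of $t$ that have at least $u_0$ earlier siblings in some $R_a$. The \emph{hint} is $Z=(\mc L,F,\chi_F)$.

The hint carries little information. On its support, the probability of $\mc L$ given $\chi$ is $\delta^{-T}$ times its probability when the true colors are not inserted. Hence $I(\chi;\mc L)\le T\log(1/\delta)$. Given $S_t$, the number of earlier siblings of $t$ in $R_a$ is binomial, with mean and variance at most $2\delta j$. Chebyshev's inequality gives $\Prob(t\in F)\le q/(2\delta j)\le1/(2q)$. So $H(F,\chi_F)\le T\log2+\E|F|\log q\le T$. As $\mc L$ is independent of $(U,Y)$ given $\chi$, we get
\begin{equation}
\label{eq:hint}
I(\chi_U;Z\mid U,Y_U)\le T\log(1/\delta)+T .
\end{equation}

Draw $\chi'_U$ from the conditional law of $\chi_U$ given $(U,Y_U,Z)$, using fresh randomness. Then $(U,Y_U,Z,\chi'_U)$ and $(U,Y_U,Z,\chi_U)$ have the same law. In particular, $\chi'_t\in\mc L_t$ on $U$, and $\chi'_t=\chi_t$ on $U\cap F$. The disagreement sets therefore satisfy
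\begin{equation}
\label{eq:W}
W_a=\{t\in U:\chi'_t=a\ne\chi_t\}\subseteq R_a\setminus F .
\end{equation}
By data processing, and by listing the positions and values of the disagreements,
\[
H(\chi_U\mid U,Y_U,Z)\le H(\chi_U\mid U,\chi'_U)\le T\log2+\log q\sum_a\E|W_a| .
\]
Adding~\eqref{eq:hint} and using~\eqref{eq:q}, we find
\begin{equation}
\label{eq:color}
H(\chi_U\mid U,Y_U)\le\Big(\delta T+\sum_a\E|W_a|\Big)\log q .
\end{equation}

\smallskip\emph{Step 4: Each $W_a$ is nearly independent of the rest of $U$.}
Adding or removing a conditioning variable changes a conditional mutual information by at most the entropy of that variable. We use this fact repeatedly.

Fix $a$, and let $V=\{t\in U:\chi_t=a\}$ and $V'=\{t\in U:\chi'_t=a\}$. Given $\chi$, the packets of color $a$ in $[T]$ are independent of the other packets, because they come from disjoint sets of sources. Add $U$ to the conditioning, discard the packets outside $U$, and remove the colors outside $U$ from the conditioning. This gives
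\[
I(Y_V;Y_{U\setminus V}\mid U,\chi_U)\le T\log(2q).
\]
The left side depends only on the law of $(U,Y_U,\chi_U)$. The same bound therefore holds for $V'$ and $\chi'_U$.

Put $J=(U,\chi_U,\chi'_U)$, so that $H(J)\le3T\log q$. Conditioned on $J$, each of the two mutual informations is at most $3T\log q$. Now $W_a=V'\setminus V$, and $U\setminus W_a$ is the disjoint union of $V'\cap V$ and $U\setminus V'$. By the chain rule,
\begin{align*}
I(Y_{W_a};Y_{U\setminus W_a}\mid J)
&=I(Y_{W_a};Y_{V'\cap V}\mid J)+I(Y_{W_a};Y_{U\setminus V'}\mid Y_{V'\cap V},J)\\
&\le I(Y_{U\setminus V};Y_V\mid J)+I(Y_{V'};Y_{U\setminus V'}\mid J)\le6T\log q .
\end{align*}
This mutual information equals $G(U\mid J)-G(W_a\mid J)-G(U\setminus W_a\mid J)$. Hence~\eqref{eq:side} gives
\begin{equation}
\label{eq:separate}
G(U)\le G(W_a)+G(U\setminus W_a)+12T\log q .
\end{equation}

\smallskip\emph{Step 5: Each $W_a$ is small.}
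Apply Lemma~\ref{lem:select} with $R=R_a$, $B=W_a$, and the predictors of Lemma~\ref{lem:labeled}. Take $\nu_V$ to be the law of $Y_V$ given $W_a=V$. By~\eqref{eq:W}, every member of $W_a$ has fewer than $u_0$ earlier siblings in $R_a$. Let $R_a^\circ$ be the set of all members of $R_a$ with this property. It is determined by $(S,R_a)$. Since $I_u\le\ell$ for $u<u_0$, Lemma~\ref{lem:labeled} gives
\[
G(W_a)\le T\log2+\E\sum_{t\in R_a^\circ}(\xi_t)_+
\le3T+\sum_i\E\sum_{u<|A_i\cap R_a|}\sigma_u\le3T+\Sigma .
\]
Combining this with~\eqref{eq:dense} and~\eqref{eq:separate},
\[
\delta\ell\,\E|W_a|\le\Sigma+17T\log q .
\]

We can now finish. Write each label in base $q$, using at most $1+\ell/\log q$ digits. Each digit is a coloring of the sources, so~\eqref{eq:color} applies to it. Summing over the digits and using $\ell\ge\log2$,
\[
H(S_U\mid U,Y_U)\le(\ell+\log q)\Big(\delta T+\frac{q(\Sigma+17T\log q)}{\delta\ell}\Big)\le\delta T\ell+c(T+\Sigma).
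\]
Substitution in~\eqref{eq:reduce} completes Case 3.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:weights}

Place two sources in the same class if they have the same prior and the same value of $\lfloor\log_2(1/w_i)\rfloor$. Let $\Gamma_t$ be the class of $S_t$. The nonnegative integer $\lfloor\log_2(1/w_{S_t})\rfloor$ has mean at most $\log_2K$. Comparison with a geometric distribution gives
\begin{equation}
\label{eq:class}
H(\Gamma_1)\le\log m+\log(1+\log_2K)+1 .
\end{equation}
Let class $e$ contain $K_e$ sources of total weight $v_e$. Given $\Gamma^T$, the classes are independent balanced mixtures with weights $w_i/v_e$.

Denote the sum in~\eqref{eq:main} by $\mc H$. Let $\mc H'$ be the same sum with $\log(1/w_i)$ replaced by $\log K_e$ for $i$ in class $e$. Apply Proposition~\ref{prop:core} to each class and average over $\Gamma^T$. The error terms are linear in $T$ and $\Sigma$, and $K_e\le K$, so
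\[
|H(Y\mid\Gamma^T)-\mc H'|\le4\delta T\ell+c(T+\Sigma).
\]
For $i$ in class $e$, we have $|\log(1/w_i)-\log K_e-\log(1/v_e)|\le\log2$. Therefore
\[
-T\log2\le\mc H-\mc H'\le TH(\Gamma_1)+T\log2 .
\]
Also $0\le H(Y)-H(Y\mid\Gamma^T)\le TH(\Gamma_1)$. These three estimates give
\[
|H(Y)-\mc H|\le4\delta T\ell+c(T+\Sigma)+TH(\Gamma_1).
\]
Use~\eqref{eq:class} and $\log(1+\log_2K)\le\delta\ell+c$, and rename $5\delta$ as $\delta$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:area}}
\label{app:area}

First let $x>0$ be arbitrary, $T=\lfloor xKs\rfloor$ and $N=N_1$. Then $N/s\to x$ in probability, and every moment of $N/s$ stays bounded. For any nonnegative sequence $a_u$,
\[
\frac1s\,\E\sum_{u<N}a_u=\int_0^\infty\Prob(N>\lfloor ys\rfloor)\,a_{\lfloor ys\rfloor}\,dy .
\]
By (a), (b) and dominated convergence, $\Sigma=o(T\ell)$. Likewise $C_N/(s\ell)\to\int_0^x\phi$ in probability, and (b) makes this convergence hold in mean. Proposition~\ref{prop:core} now gives
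\begin{equation}
\label{eq:cum}
\frac1{Ks\ell}\sum_{t<T}g(t)\to\Big(\int_0^x(\phi(y)-1)\,dy\Big)_+ .
\end{equation}

For labeled memory, $g_{\rm L}(t)=\E\xi_{t+1}$ with $R=[T]$. Lemma~\ref{lem:labeled} yields
\[
\sum_{t<T}g_{\rm L}(t)\le2T+\Sigma+K\,\E\sum_{u<N}(I_u-\ell)_+ .
\]
Retaining only the true source in the predictor gives $g_{\rm L}(t)\ge(\E I_{N'}-\ell)_+$, where $N'$ is binomial with parameters $t$ and $1/K$. Since $I_u$ is nondecreasing, $\liminf g_{\rm L}(\lfloor yKs\rfloor)/\ell\ge(\phi(y)-1)_+$ for almost every $y$. Fatou's lemma and the upper bound give
\begin{equation}
\label{eq:cumL}
\frac1{Ks\ell}\sum_{t<T}g_{\rm L}(t)\to\int_0^x(\phi(y)-1)_+\,dy .
\end{equation}

Both $g$ and $g_{\rm L}$ are nondecreasing, so each lies between its backward and forward averages. Hence~\eqref{eq:cum} and~\eqref{eq:cumL} may be differentiated wherever their limits are differentiable. The integral in~\eqref{eq:cum} is convex in $x$ and vanishes at $0$. It is therefore nonpositive before $x^\star$ and positive after $x^\star$. The theorem follows. \hfill\IEEEQED

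\section{Proof of Theorem~\ref{thm:markov}}
\label{app:markov}

Put $\kappa=3\log3-2$ and $s=d\ell/(\kappa n^2)$. Then $s\to\infty$ and $T_0=Ks$. We show that, uniformly in $u$,
\begin{equation}
\label{eq:target}
\E\Big|\imath_u-\frac us\,\ell\Big|\le o(1)\Big(1+\frac us\Big)^2\ell .
\end{equation}
This gives (a) and (b) with $\phi(x)=x$. Then $x^\star=2$, and Theorem~\ref{thm:area} completes the proof.

Let $u\ge1$, $M=un$ and $\lambda=Mn/d$, so that $\kappa\lambda=(u/s)\ell$. The notation $\tilde O$ hides powers of $\log k$.

\emph{Reduction to coincidence counts.} A transition has a \emph{context} of $r$ symbols and a \emph{word} of $r+1$ symbols. Consider transition $t$ of packet $u+1$. Let $\alpha_t$ and $\beta_t$ count the transitions in the first $u$ packets with the same word and the same context, respectively. Let $\alpha'_t$ and $\beta'_t$ be the corresponding counts among the earlier transitions of packet $u+1$. The Dirichlet predictive rule gives
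\[
\imath_u=\sum_{t=1}^n\Big[\log\frac{1+2\alpha_t+2\alpha'_t}{1+2\alpha'_t}-\log\frac{k+2\beta_t+2\beta'_t}{k+2\beta'_t}\Big].
\]
Deleting the primed counts changes the two logarithms by at most $2\alpha'_t$ and $2\beta'_t/k$. For integers $\alpha\ge0$ we have $0\le\alpha\log3-\log(1+2\alpha)\le2\alpha(\alpha-1)$, and for $z\ge0$ we have $0\le z-\log(1+z)\le z^2/2$. With $Z_1=\sum_t\alpha_t$ and $Z_0=\sum_t\beta_t/k$, it follows that
\begin{equation}
\label{eq:expand}
|\imath_u-Z_1\log3+2Z_0|\le2\sum_t\big[\alpha_t(\alpha_t-1)+\alpha'_t+\beta'_t/k+(\beta_t/k)^2\big].
\end{equation}

\emph{Typical transition matrices.} Write $\theta(a\mid z)=\zeta_{za}/\sum_{a'}\zeta_{za'}$, where the $\zeta_{za}$ are independent squared standard normals. Their first two moments are $1$ and $3$. By moment bounds, an average of at least $k/2$ independent copies of a fixed variable with all moments finite is within $k^{-1/4}$ of its mean, except with probability smaller than any power of $1/k$. A union bound shows that, except with probability $o(1/d)$, the following hold uniformly.
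\begin{enumerate}
\item[(i)] Every transition probability is at most $p=k^{-1}\log^2k$.
\item[(ii)] $\sum_{z,a}\theta(a\mid z)^2=(3+o(1))k^{r-1}$.
\item[(iii)] At every transition, each context has probability $(1+o(1))k^{-r}$. This remains true conditionally on the packet up to any transition at least $r+2$ steps earlier.
\end{enumerate}
Indeed, all row sums of $\zeta$ are $(1+o(1))k$, and the Gaussian tail bounds its largest entry. This gives (i), and averaging the squares gives (ii).

For (iii), assume $r\ge1$. The probability of moving from context $z$ to context $z'$ in $r+1$ steps is a sum over the middle symbol $b$ of the string $zbz'$. For $b$ absent from $z$ and $z'$, the $r+1$ words involved are distinct, both for one $b$ and across different $b$. These terms are $(1+o(1))k^{-r-1}$ times i.i.d.\ products of mean $1$. The at most $2r$ remaining terms total $O(p^{r+1})=o(k^{-r})$. This proves (iii) after $r+1$ or more steps. The first $r$ steps follow from the uniform start, because every column sum of the context transition matrix is $1+o(1)$.

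Since $|\imath_u|\le4Mn=4\lambda d$ always, the exceptional matrices contribute $o(\lambda)$ to~\eqref{eq:target}. Condition from now on on a matrix satisfying (i)--(iii). The packets are then independent, and each symbol takes any specified value with conditional probability at most $p$.

\emph{The main terms.} By (ii) and (iii), two transitions in different packets have the same word with probability $(3+o(1))/d$. They have the same context with probability $(1+o(1))k^{-r}$. Thus $\E Z_1=(3+o(1))\lambda$ and $\E Z_0=(1+o(1))\lambda$.

Call two transitions \emph{near} if they lie in one packet at distance at most $r+1$, including distance zero. Expand $\E Z_1^2$ as a sum over two memory transitions and two new transitions.
\begin{itemize}
\item If neither pair is near, the probability factors up to $1+o(1)$ by (iii). These terms total at most $(1+o(1))(\E Z_1)^2$.
\item If exactly one pair is near, condition on the packets on that side. The other pair must match two specified words at disjoint positions, which has probability at most $p^{2r+2}$. There are $O(nM^2)$ such terms, since $M\ge n$. They total $\tilde O(\lambda^2/n)$.
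\item If both pairs are near, discard the second coincidence. These terms total $O(\E Z_1)$.
\end{itemize}
Hence $\operatorname{Var}Z_1=o(\lambda^2)+O(\lambda)$. The same argument with contexts in place of words gives this bound for $\operatorname{Var}Z_0$. Therefore
\[
\E|Z_1\log3-2Z_0-\kappa\lambda|=o(\lambda)+O(\sqrt\lambda).
\]

\emph{The remainder in~\eqref{eq:expand}.} In $\sum_t\alpha_t(\alpha_t-1)$, pairs of memory transitions that are not near contribute $\tilde O(\lambda^2/n)$ in expectation, as above. A distinct near pair must match specified symbols in at least $r+2$ positions. Such pairs contribute $O(nMp^{r+2})=\tilde O(\lambda/k)$. In $\sum_t(\beta_t/k)^2$, the two kinds of pairs contribute $\tilde O(\lambda^2/n)$ and $O(\lambda/k)$.

Within one packet, a word equals a given earlier word only if each of its $r+1$ symbols equals a specified earlier symbol. This has probability at most $p^{r+1}$. For contexts the bound is $p^r$. So $\E\sum_t(\alpha'_t+\beta'_t/k)=\tilde O(n^2/d)$.

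Collecting these estimates,
\[
\E|\imath_u-\kappa\lambda|\le o(\lambda)+O(\sqrt\lambda)+\tilde O(\lambda^2/n+n^2/d).
\]
Since $\ell\to\infty$, $\ell/n\le d^{-\epsilon}$ and $n^2/d\le d^{-2\epsilon}\ell$, this proves~\eqref{eq:target}. \hfill\IEEEQED

\end{document}
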